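# The Price of Eliminating Sub-Task Supervision in Sequence to Sequence Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wies, Levine and Shashua (2023) proved that concatenating sub-task labels to the input lets a wide recurrent network learn tasks that it cannot learn end-to-end. We ask the converse question: if a task was learned with $k$ intermediate labels, how long does the same network need with none? We answer it for uniformly distributed inputs and constant error. Every task learned with $k$ labels in $n$ gradient updates is learned end-to-end in $\exp(O(\Lambda^2/\log\Lambda))$ updates, where $\Lambda=2^k\log n$, and this bound is attained. Hence the largest advantage that a constant number of sub-tasks can give a polynomial-time run on $d$-bit inputs is quasi-polynomial, namely $d^{\Theta(\log d/\log\log d)}$. For bit-subset parity we determine the whole trade-off, optimized over all decompositions. Training takes $2^{\Theta(d)}$ updates with no labels, and $d^{\Theta(1+\sqrt d/2^k)}$ updates with $k\ge1$ labels.

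## 1 Introduction

Language models learn compounded tasks more easily when their training sequences spell out intermediate results. Wies et al. (2023) gave a theoretical account of this effect. They trained an overparameterized Elman network on the input followed by the values of all the gates of a circuit, and showed that it learns the circuit's function in polynomially many updates. Their main example, the parity of a hidden half of the $d$ input bits, uses about $d/2$ intermediate labels. They left open whether $O(1)$ labels can give a comparable advantage.

Intermediate labels are expensive, so one would like to know how much training they replace. We study this by eliminating them. Suppose we know only that training succeeded with some $k$ labels. What does that imply about training the same network on final answers alone?

For this learner the question has a sharp answer.

**Theorem 1 (Informal).** *Consider the wide recurrent network trained by SGD on uniform $d$-bit inputs, to small constant error.*

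- *Any task learned with $k$ intermediate labels in $n\ge d$ updates is learned without them in $\exp(O(\Lambda^2/\log\Lambda))$ updates, where $\Lambda=2^k\log n$. The exponent is **optimal** up to a constant factor.*
- *Bit-subset parity takes $2^{\Theta(d)}$ updates end-to-end, and $d^{\Theta(1+\sqrt d/2^k)}$ updates with the best choice of $k\ge1$ labels. It is learned in **polynomially** many updates if and only if $k\ge\frac12\log_2d-O(1)$.*

Our contributions are:

1. An elimination theorem that holds for every task and every decomposition, with matching examples. It settles the $O(1)$ sub-task question for this learner on uniform inputs.
2. Matching upper and lower bounds for bit-subset parity at every number of labels.
3. A reduction from the trained network, run on its own generated labels, to a small tree of polynomial threshold functions. It needs no margin assumption, and only the final answer has to be correct.

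Section 3 defines the learner and section 4 describes what it can learn. Section 5 treats parity, and section 6 treats arbitrary tasks.

## 2 Related Work

The closest work after Wies et al. (2023) is Malach (2024), who introduced the number of intermediate tokens as a complexity measure. Using the threshold circuits of Kautz (1961), he showed that $O(\log d)$ tokens suffice for parity. He also gave a trade-off for predictors that are themselves sparse parities. Our lower bounds cover arbitrary labels, and our upper bound reaches down to a single label. It combines Kautz's binary counting with the degree-$O(\sqrt d)$ polynomial for parity of Aspnes et al. (1994).

Kim and Suzuki (2024) and Wen et al. (2024) analyze Transformers that learn parity from long decompositions. Tsilivis et al. (2026) and Huang et al. (2026) remove intermediate tokens after the model has been trained on them, whereas our end-to-end learner never sees them. Joshi et al. (2025) and Hanneke et al. (2026) compare the sample complexities of the two kinds of supervision for general learners.

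Beigel et al. (1995) merge adaptive threshold queries at a cost exponential in their number. We instead follow the noise sensitivity method of Klivans et al. (2004). The sharp exponents rely on the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026), which improves on Kane (2014).

The tangent kernel of recurrent networks was computed by Yang (2020) and Alemohammad et al. (2021). Wang et al. (2021) bounded it from below by power series arguments, and Yang and Salman (2019) studied feed-forward kernels in the Boolean Fourier basis. We need bounds in both directions that depend on the positions of the bits.

## 3 The Analyzed Learning Algorithm

Let $T=2d$, and let $Z$ be the set of strings over $\{\pm1\}$ of length at most $T$. Write $z^-$ for $z$ without its last symbol, and $\mathbf e_z\in\mathbb R^2$ for the one-hot encoding of that symbol. The network of width $m$ is

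$$h(\emptyset)=\mathrm{ReLU}(M_0),\qquad h(z)=\mathrm{ReLU}(Wh(z^-)+A\mathbf e_z),\qquad F(z)=\sqrt m\,B^\top h(z).$$

The initial entries are independent centered Gaussians. Their variance is $2/m$ for $W$ and $M_0$, $1/m$ for $B$, and $2s/m$ for $A$, where $s=T^{-3}$.

Wies et al. print this model with $s=1$ and without the factor $\sqrt m$. Their guarantee is imported from Wang et al. (2021), whose analysis uses the inverse-cubic input variance and a kernel $m^{-1}\langle\nabla F,\nabla F\rangle$ of order one. The latter requires the factor $\sqrt m$. All our results refer to this normalization.

A *decomposition* of $f:\{\pm1\}^d\to\{\pm1\}$ with $k\le d$ labels is any list of functions $y_1,\dots,y_k:\{\pm1\}^d\to\{\pm1\}$. Put $y_{k+1}=f$, and let $z^j$ be the string $x\,y_1(x)\cdots y_{j-1}(x)$. The teacher-forced loss on $x$ is

$$\frac1{k+1}\sum_{j=1}^{k+1}\ell\big(y_j(x)F(z^j)\big),\qquad \ell(a)=\log(1+e^{-a}).$$

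Training makes $n$ SGD updates of $W$, on independent uniform inputs, with learning rate $1/(m\sqrt n)$.

At test time the network receives a uniform $x$ and appends $\operatorname{sgn}F$ to its own input $k+1$ times, where $\operatorname{sgn}0=1$. The *error* is the probability that the last symbol differs from $f(x)$. We average it over the initialization, the samples and the iterates $0,\dots,n-1$, and take the limit superior as $m\to\infty$. Define

$$n_k(f,\epsilon)=\min\{n\ge d:\ \text{some decomposition with at most $k$ labels has error}\le\epsilon\}.$$

Throughout, $\epsilon\in(0,\frac12)$ is fixed and $d$ is sufficiently large. Constants in $O$, $\Omega$ and $\Theta$ notation may depend on $\epsilon$ only.

Let $\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$ and $q_t=1+ts$. We define kernels on $Z$ recursively. Set $Q(\emptyset,\emptyset)=1$, set $Q=0$ if exactly one argument is empty, and set $K=0$ if either argument is empty. For all pairs of strings,

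$$\rho=\frac{Q}{\sqrt{q_{|z|}q_{|z'|}}},\qquad \Sigma=\sqrt{q_{|z|}q_{|z'|}}\;\kappa(\rho),$$

and for nonempty strings,

$$Q(z,z')=\Sigma(z^-,z'^-)+s\langle\mathbf e_z,\mathbf e_{z'}\rangle,\qquad K(z,z')=\kappa'(\rho(z,z'))\,(\tfrac12\Sigma+K)(z^-,z'^-).\tag{1}$$

These kernels are positive semidefinite, with $\Sigma(z,z)\le2$ and $K(z,z)\le T$. We write $\|g\|_K$ for the reproducing kernel norm, which is the least $a\ge0$ with $gg^\top\preceq a^2K$.

**Lemma 1.** *Fix the training inputs $x_1,\dots,x_n$. As $m\to\infty$, the iterates converge jointly in distribution, as functions on $Z$, to $F_i=G+g_i$. Here $G\sim N(0,\Sigma)$, $g_0=0$, and*

$$g_i=g_{i-1}-\frac1{(k+1)\sqrt n}\sum_jy_j\,\ell'\big(y_jF_{i-1}(z^j)\big)\,K(\cdot,z^j),$$

*with $y_j$ and $z^j$ evaluated at $x_i$.*

This is the usual tangent kernel limit. Appendix A gives the proof.

## 4 Sequence to Sequence Learnability With Few Sub-Tasks

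We first measure how strongly the kernels favor each parity $\chi_S(z)=\prod_{j\in S}z_j$. For $S\subseteq[t]$, let $\varphi_{t,S}$ equal $\chi_S$ on strings of length $t$ and zero on all other strings.

**Lemma 2.** *There are absolute constants $c,C>0$ such that the following hold for $1\le t\le T$.*

*(a) On strings of length $t$ we have $(\Sigma+K)(z,z')=\sum_S\lambda_{t,S}\chi_S(z)\chi_S(z')$, where $\sum_S\lambda_{t,S}\le2T$ and $0\le\lambda_{t,S}\le2T\cdot2^{-|S|}$. If $S$ has $w\ge1$ elements larger than an integer $J\ge1$, then*
$$\lambda_{t,S}\le2T\big(e^{-J/8}+(16w/J)^w\big).$$

*(b) For every partition of $S$ into nonempty parts $S_i$,*
$$\|\varphi_{t,S}\|_K^2\le16\prod_iT^5\Big(\frac{C\max S_i}{|S_i|}\Big)^{|S_i|}.$$

*(c) On all of $Z$ we have $\Sigma\succeq\sigma^2I$, where $\sigma=cT^{-5}$.*

*Proof.* We expand the kernels as power series in the indicators of the events $z_j=z_j'$, and use that all coefficients are nonnegative. The details are in appendix B. ∎

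All our upper bounds come from the next lemma.

**Lemma 3.** *For every decomposition and every $g:Z\to\mathbb R$ of finite norm, the error after $n$ updates is at most*
$$8\sum_{j=1}^{k+1}\mathbb E_x\,\ell\big(y_jg(z^j)\big)+\frac{T(\|g\|_K^2+T)}{\sqrt n}.$$

*Proof.* As in Wies et al. (2023, Lemma 1), a wrong final answer implies that $y_jF(z^j)\le0$ for some $j$. This event is closed, so it suffices to bound its probability in the limit of Lemma 1. That probability is at most $(k+1)/\log2$ times the expected loss.

Given $G$, the $g_i$ are SGD iterates for a convex $\sqrt T$-Lipschitz loss. By the standard regret bound (Shalev-Shwartz and Ben-David, 2014, Lemma 14.1), their average expected loss exceeds that of $G+g$ by at most $(\|g\|_K^2+T)/(2\sqrt n)$. Finally, $\ell(a+b)\le e^{|b|}\ell(a)$, $\mathbb Ee^{|G(z)|}\le2e$, and $2e/\log2<8$. ∎

In the other direction, successful training forces a simple structure on the task.

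**Lemma 4.** *Let $2^k\le d\le n\le2^{d/2}$ and $L=40\log n$. Suppose that a decomposition of $f$ with $k$ labels has error at most $\epsilon$ after $n$ updates. Then there is a Boolean function $H$ such that:*

- *$\Pr_x[H(x)\ne f(x)]\le\epsilon+o(1)$;*
- *$H$ is determined by the signs of fewer than $2^{k+1}$ polynomials;*
- *for every integer $J\ge(32L)^{3/2}$, each of these polynomials has degree at most $6L/\log J$ in the variables $x_j$ with $j>J$.*

*Proof.* The learned part $g_i$ is very close to a polynomial of this kind. The initial function $G$ is not, but at a fresh input its remainder behaves like independent noise whose law does not depend on the input. Fixing that noise only shifts the thresholds. The full argument is in appendix C. ∎

We combine Lemma 4 with the following result. Here $x^{\oplus j}$ is $x$ with its $j$th bit flipped.

**Lemma 5 (OpenAI, 2026, main theorem and proof of the noise sensitivity corollary).** *Let $p$ have degree at most $D$, and let $x$ be uniform on $\{\pm1\}^r$. Then*
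$$\sum_j\Pr[\operatorname{sgn}p(x)\ne\operatorname{sgn}p(x^{\oplus j})]\le8D\sqrt r.$$
*For every integer $R\ge2$, flipping each bit independently with probability $1/R$ changes $\operatorname{sgn}p(x)$ with probability at most $8D/\sqrt R$.*

## 5 Learning Bit-Subset Parity With $k$ Sub-Tasks

We begin with the decomposition. Its first label says whether the number of relevant $-1$'s is typical. The remaining labels perform a binary search for that number.

**Lemma 6.** *Let $V\subseteq[J]\subseteq[d]$ have size $r\ge2$. Let $k\ge1$ and $D=1+\sqrt r/2^k$. Then*
$$\log n_k(\chi_V,\epsilon)=O\big(D\log J+\min\{D,k\}\log d\big).$$

*Proof.* We may assume $2^k\le r$, since lowering $k$ to $\lfloor\log_2r\rfloor$ leaves $D=O(1)$. Choose $a>0$ with $2e^{-2a^2}=\epsilon/32$, and set
$$c_0=\lceil r/2-a\sqrt r\rceil,\qquad v_1=\#\{j\in V:x_j=-1\}-c_0.$$
Let $D'$ be the least even integer with $M:=2^{k-1}D'>2a\sqrt r$. Then $2\le D'=O(D)$ and $M=O(r)$.

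The labels are $y_j=2b_j-1$, where $b_1=\mathbb 1[0\le v_1<M]$ and, for $2\le j\le k$,
$$b_j=b_1\cdot\mathbb 1[v_{j-1}\ge2^{k-j}D'],\qquad v_j=v_{j-1}-2^{k-j}D'b_j.$$
Hoeffding's inequality gives $\Pr[b_1=0]\le\epsilon/32$. When $b_1=1$, we have $0\le v_k<D'$ and $\chi_V(x)=(-1)^{c_0+v_k}$.

Regard each $v_j$ as an affine function of the input and the labels, and define
$$p_1=(2v_1+1)(2M-2v_1-1),$$
$$p_j=2b_1\,(v_{j-1}-2^{k-j}D'+1)-1\qquad(2\le j\le k),$$
$$p_{k+1}=(-1)^{c_0}\,b_1\prod_{i=1}^{D'-1}(2i-1-2v_k).$$
Each $p_j$ is a function of $z^j$. Its value is an odd integer with the sign of $y_j$, except that $p_{k+1}=0$ when $b_1=0$.

Let $\gamma=\log(32(k+1)/\epsilon)$. Let $g$ equal $\gamma p_j$ on strings of length $d+j-1$, and zero at other lengths. The sum of losses in Lemma 3 is then at most $\epsilon/16$.

The Fourier coefficients of each $p_j$ have absolute sum at most $O(r)^{D'}$. Each monomial contains at most $D'$ input variables, all in $[J]$, and at most $\min\{D',k\}$ labels. Apply Lemma 2(b) with these two parts. The triangle inequality gives $\log\|g\|_K\le O(D\log J+\min\{D,k\}\log d)$, and Lemma 3 completes the proof. ∎

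The next bound applies to all decompositions, and also to $k=0$.

**Lemma 7.** *If $V\subseteq[d]$ has $r\ge1$ elements larger than $J\ge2$, then*
$$\log n_k(\chi_V,\epsilon)=\Omega\big(\min\{2^{-k}\sqrt r\log J,\ J^{2/3}\}\big).$$

*Proof.* Let $n=n_k(\chi_V,\epsilon)$ and $L=40\log n$. The claim is immediate if $2^k>d$, if $n>2^{d/2}$, or if $J<(32L)^{3/2}$.

Otherwise take $H$ from Lemma 4. Flipping any one of the $r$ coordinates changes $\chi_V$, so it changes $H$ with probability at least $1-2\epsilon-o(1)$. When $H$ changes, one of its polynomials changes sign. Applying Lemma 5 with the other coordinates fixed gives
$$r\,(1-2\epsilon-o(1))\le2^{k+1}\cdot8\cdot\frac{6L}{\log J}\sqrt r.$$
Rearranging proves the claim. ∎

For $k=0$ this bound is not tight. A polynomial of degree $O(\sqrt r)$ has the correct sign on most inputs, so we must also show that SGD does not find it.

**Lemma 8.** *If $T^{30}\le n\le\min\{2^{d/2},\,T^{-30}/\lambda_{d,V}\}$, then end-to-end training on $\chi_V$ has error at least $\frac12-o(1)$.*

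*Proof.* The trajectory stays close to one that never sees a label. Appendix D makes this precise. ∎

**Theorem 2.** *For every $V\subseteq[d]$ of size $d/2$ and every $1\le k\le d$,*
$$n_0(\chi_V,\epsilon)=2^{\Theta(d)},\qquad n_k(\chi_V,\epsilon)=d^{\,\Theta(1+\sqrt d/2^k)}.$$

*Proof.* For $k\ge1$, the upper bound is Lemma 6 with $J=d$. The lower bound follows from $n_k\ge d$ and Lemma 7 with $J=\lfloor d/4\rfloor$, for which $r\ge d/4$.

For $k=0$, Lemma 2(b) gives $\|\varphi_{d,V}\|_K\le2^{O(d)}$. Applying Lemma 3 to a constant multiple of $\varphi_{d,V}$ proves the upper bound. Lemma 7 gives $n_0\ge T^{30}$, and Lemma 2(a) gives $\lambda_{d,V}\le2T\cdot2^{-d/2}$. Lemma 8 then forces $n_0\ge2^{\Omega(d)}$. ∎

## 6 Universality of Sub-Task Elimination

We now eliminate the labels from an arbitrary task.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $f$ and every $k\le d$, put $\Lambda=2^k\log n_k(f,\epsilon)$. Then*
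$$\log n_0\big(f,\ C_0\,\epsilon\log(1/\epsilon)\big)=O(\Lambda^2/\log\Lambda).$$

*Proof.* By Lemma 2, early input positions are cheaper for the network than late ones. We therefore group the positions by scale.

Put $N=2^k$ and $L=40\log n_k(f,\epsilon)$, so that $NL=40\Lambda$. Let $J_0=\lceil(32NL)^{3/2}\rceil$ and $J_i=J_0^{2^i}$. Partition $[d]$ into $I_0=[J_0]\cap[d]$ and the nonempty sets $I_i=(J_{i-1},J_i]\cap[d]$, for $1\le i\le b$. Since $L\ge\log d$, we have $b=O(\log L)$.

If $b=0$, set $H=f$. Otherwise $J_0<d$, which implies the hypotheses of Lemma 4, and we take $H$ from that lemma. Its polynomials have degree at most $D_i=6L/\log J_{i-1}$ in the variables of $I_i$. Note that $D_i\ge1$.

*Truncation.* Let $R_i=\lceil(300\cdot2^{i/4}ND_i/\epsilon)^2\rceil$. Flip each coordinate of $I_i$ independently with probability $1/R_i$. By Lemma 5, the probability that $H$ changes is
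$$\frac12\sum_S\Big(1-(1-2/R_i)^{|S\cap I_i|}\Big)\widehat H(S)^2\le\frac{16ND_i}{\sqrt{R_i}}\le\frac{16}{300}\,2^{-i/4}\epsilon.$$
Since $(1-e^{-2})/2>1/3$, the Fourier weight of $H$ on sets with $|S\cap I_i|>R_i$ is at most three times the right-hand side.

Let $p$ keep the terms of $H$ with $|S\cap I_i|\le R_i$ for all $i\ge1$. Since $\sum_{i\ge1}2^{-i/4}<6$, we get $\mathbb E(H-p)^2\le\epsilon$. It follows that $\mathbb E(f-p)^2\le11\epsilon$.

*Loss.* For $\gamma>0$ and real $v$, considering $|v|\le\frac12$ and $|v|>\frac12$ separately shows that
$$\ell(\gamma(1-v))\le e^{-\gamma/2}+(3+2\gamma)v^2.$$
Take $v=1-fp$ and $\gamma=2\log(1/\epsilon)$. Then $\mathbb E\,\ell(\gamma fp)$ is at most an absolute constant times $\epsilon\log(1/\epsilon)$.

*Norm.* The polynomial $p$ has at most $2^{J_0}\prod_{i\ge1}(J_i+1)^{R_i}$ terms, with coefficients in $[-1,1]$. Extend it by zero to strings of other lengths. Lemma 2(b), with the parts $S\cap I_i$, gives
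$$\log\|p\|_K\le O\Big((b+1)\log T+J_0\log J_0+\sum_{i\ge1}R_i\log J_i\Big).$$
The first two terms are $O(\Lambda^{3/2}\log\Lambda)$. Since $\log J_i=2^i\log J_0$, we have
$$R_i\log J_i=O\big(2^{-i/2}\Lambda^2/\log\Lambda\big).$$
Summing over $i$ and applying Lemma 3 to $g=\gamma p$, with no intermediate labels, proves the theorem. ∎

The exponent in Theorem 3 cannot be improved.

**Theorem 4.** *There is a constant $C_1=C_1(\epsilon)$ with the following property. Let $k\ge1$ and $n\ge d^{C_1k}$, and suppose that $\Lambda=2^k\log n\le d^{1/4}$. Then some parity $f$ satisfies*
$$n_k(f,\epsilon)\le n\qquad\text{and}\qquad\log n_0(f,0.49)=\Omega(\Lambda^2/\log\Lambda).$$

*Proof.* For a small constant $\alpha>0$, let $r=\lfloor(\alpha\Lambda/\log\Lambda)^2\rfloor$, $V=\{r^2+1,\dots,r^2+r\}$ and $f=\chi_V$. Since $\Lambda\ge\log d$ is large, we have $r\ge\Lambda$ and $r^2+r\le\Lambda^4\le d$.

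Lemma 6 gives $\log n_k(f,\epsilon)=O(\alpha\log n+k\log d)$, with a constant independent of $\alpha$. This is at most $\log n$ once $\alpha$ is small and $C_1$ is large.

Lemma 7 with $J=r^2$ gives $\log n_0(f,0.49)=\Omega(\alpha\Lambda)$. Enlarging $C_1$ makes this at least $30\log T$. Lemma 2(a) with the same $J$ gives $\lambda_{d,V}\le4T(16/r)^r$. By Lemma 8,
$$\log n_0(f,0.49)\ge\min\big\{\tfrac d2\log2,\ r\log(r/16)-O(\log d)\big\}=\Omega(\Lambda^2/\log\Lambda).\qquad∎$$

**Corollary 1.** *Let $k$ be constant. If $n_k(f,\epsilon)$ is polynomial in $d$ for every fixed $\epsilon$, then $n_0(f,\epsilon)\le d^{O(\log d/\log\log d)}$ for every fixed $\epsilon$. Conversely, there is a task that takes polynomially many updates with one label and $d^{\Omega(\log d/\log\log d)}$ updates with none.*

*Proof.* Apply Theorems 3 and 4 with $\Lambda=\Theta(\log d)$. ∎

## 7 Discussion

For parity, the first label and the later labels play different roles. The first reduces the exponent from $d$ to $\sqrt d\log d$, although it takes the same value on nearly all inputs. It lets the model output zero on the rare inputs where a low-degree predictor would incur a huge loss. Each later label halves the range that the final prediction has to resolve. Theorem 3 shows that no task can gain much more than this square root followed by repeated halving. In particular, reducing $\exp(d^{\Omega(1)})$ updates to polynomially many always requires $\Omega(\log d)$ labels.

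**Limitations:** Our results concern uniform inputs, constant error, and the wide limit in which the network follows its tangent kernel. We do not bound the width needed to approach that limit. Elimination increases the error from $\epsilon$ to $O(\epsilon\log(1/\epsilon))$. Networks that learn features, and other input distributions, may gain more from a few labels.

## References

- S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. ICLR, 2021.
- J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. Combinatorica, 1994.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. JCSS, 1995.
- L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
- S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
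- Y. Huang et al. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. Computational Complexity, 2014.
- W. Kautz. The realization of symmetric switching functions with linear-input logical elements. IRE Transactions on Electronic Computers, 1961.
- J. Kim, T. Suzuki. Transformers provably solve parity efficiently with chain of thought. arXiv:2410.08633, 2024.
- A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. JCSS, 2004.
- E. Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.
- OpenAI. Average sensitivity of polynomial threshold functions. Preprint with Lean formalization, github.com/openai/math, result 127, 2026.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
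- N. Tsilivis, N. Joshi, M. Medvedev, J. Kempe, N. Srebro. Learning through internalization. arXiv:2606.20937, 2026.
- L. Wang, B. Shen, B. Hu, X. Cao. On the provable generalization of recurrent neural networks. NeurIPS, 2021.
- K. Wen, H. Zhang, H. Lin, J. Zhang. From sparse dependence to sparse attention. arXiv:2410.05459, 2024.
- N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.
- G. Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- G. Yang, H. Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.

## A Wide Limit Details

We prove Lemma 1. In this appendix $d$ and $n$ are fixed, and all asymptotics hold in probability as $m\to\infty$.

For a string $z$ of length $t$, let $h_j$ be the hidden state after $j$ symbols. Let $\psi_j$ be $\sqrt m$ times its pre-activation, and let $D_j=\operatorname{diag}\mathbb 1[\psi_j>0]$. With $v_t=\sqrt mB$ and $v_{j-1}=W^\top D_jv_j$, we have
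$$\nabla_WF(z)=\sum_{j=1}^tD_jv_jh_{j-1}^\top.$$

We apply the Master Theorem of Yang (2020) to these finitely many vectors at initialization. It applies because $B$ is centered, independent of the other weights, and used only at the output. It states that coordinate averages of polynomially bounded functions of the vectors converge to Gaussian expectations. In the limit, the initial vectors, the family $\{Wa\}$ and the family $\{W^\top a\}$ are independent. Within each of the two families the covariance is $2\lim\langle a,a'\rangle/m$.

Standard Gaussians $X,X'$ with correlation $\rho$ satisfy
$$\mathbb E\,\mathrm{ReLU}(X)\mathrm{ReLU}(X')=\kappa(\rho)/2,\qquad\Pr[X>0,X'>0]=\kappa'(\rho)/2.$$
By induction, the $\psi$'s have limiting covariance $2Q$, and $\langle h(z),h(z')\rangle\to\Sigma(z,z')$. Backward vectors at different distances from their outputs are uncorrelated in the limit, because $\sqrt mB$ is independent of the family $\{W^\top a\}$. Summing the terms at equal distances gives $m^{-1}\langle\nabla F(z),\nabla F(z')\rangle\to K(z,z')$. Given the hidden states, the initial outputs are Gaussian with covariance $\langle h(z),h(z')\rangle$, so they converge to $G$.

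Now let $\|W-W^{(0)}\|_F\le R/\sqrt m$ for a constant $R$. Since $\|W^{(0)}\|_{\rm op}=O(1)$, each $\psi_j$ moves by $O(1)$ in Euclidean norm. For any $\tau>0$, only $O(\tau^{-2})$ coordinates of initial magnitude above $\tau$ can change sign. The limiting coordinate law has no atom at zero, so $D_j$ changes in $o(m)$ entries.

The coordinates of the initial $v_j$ have bounded empirical fourth moment, so any $o(m)$ of them have norm $o(\sqrt m)$. By backward induction, the $v_j$ and $\nabla F(z)$ move by $o(\sqrt m)$, uniformly over the ball.

Inside the ball, each update has norm $O(1/\sqrt m)$, with a constant independent of $R$. A sufficiently large $R$ therefore contains all $n$ updates. Integrating the gradient along one update shows that $F$ changes by the expression in Lemma 1, plus $o(1)$. That expression is continuous in $F$, which proves the lemma. ∎

## B Kernel Spectrum Proofs

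We prove Lemma 2. Since $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa(0)>0$, both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients. The $l$th coefficient of $\kappa'$ is $\Omega(l^{-3/2})$ for odd $l$, and that of $\kappa$ is $\Omega(l^{-5/2})$ for even $l\ge2$.

Put $\theta=1-1/(\sqrt2T)$, so that $\theta^T>\frac14$. Convexity and the inequality $\arccos(1-v)\le\pi\sqrt{v/2}$ give
$$\theta\le\kappa'(\rho)\le1,\qquad\theta(1-\rho)\le1-\kappa(\rho)\le1-\rho\qquad\text{for }1-T^{-2}\le\rho\le1.\tag{2}$$

For two strings of length $t$, let $\xi_j=(1+z_jz_j')/2$, and let $\rho_j$ be the value of $\rho$ on their prefixes of length $j$. By (1),
$$\rho_0=1,\qquad q_j\rho_j=q_{j-1}\kappa(\rho_{j-1})+s\xi_j,$$
$$\Sigma+K=q_t\kappa(\rho_t)+\frac12\sum_{j=1}^tq_{j-1}\kappa(\rho_{j-1})\prod_{i=j}^t\kappa'(\rho_i).\tag{3}$$
These are power series in $\xi$ with nonnegative coefficients. At any real $\xi\ge0$ that keeps every $\rho_j$ in $[0,1]$, the series (3) converges and is at most $2T$.

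Let $\omega_j=q_j(1-\rho_j)/s$. As long as the earlier $\omega_i$ lie in $[0,T]$, inequality (2) gives $\omega_j=\theta_j\omega_{j-1}+1-\xi_j$ for some $\theta_j\in[\theta,1]$. Thus
$$\omega_j=\sum_{i\le j}\pi_{ij}(1-\xi_i),\qquad\text{with }\pi_{ij}\in[\tfrac14,1].\tag{4}$$

**Part (a).** Let $\mu(P)$ be the sum of the coefficients of the monomials in (3) whose set of variables is $P$. Then $\sum_P\mu(P)\le2T$. Since $\xi_j^2=\xi_j$ on strings,
$$\lambda_{t,S}=\sum_{P\supseteq S}\mu(P)2^{-|P|}.$$
This proves the first assertions. It also shows that $\lambda_{t,S}$ decreases as $S$ grows, so we may assume that $S\subseteq(J,t]$ and $|S|=w$.

Choose the $\xi_j$ with $j\notin S$ independently and uniformly from $\{0,1\}$, and put
$$\Psi=\sum_{P\supseteq S}\mu(P)\prod_{j\in P\setminus S}\xi_j.$$
Then $\lambda_{t,S}\le\mathbb E\Psi$ and $\Psi\le2T$.

Except with probability $e^{-J/8}$, at least $J/4$ of $\xi_1,\dots,\xi_J$ are zero. In that case set $\xi_j=1+J/(16w)$ for $j\in S$. For $j>J$, the positive terms of (4) sum to at least $J/16$, and the negative terms have total size at most $J/16$. For $j\le J$ there are no negative terms. By induction $0\le\omega_j\le j$ for all $j$, so every $\rho_j$ lies in $[0,1]$.

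The value of (3) at this point is at most $2T$ and at least $(J/(16w))^w\Psi$. Hence $\Psi\le2T(16w/J)^w$ on this event, which proves (a).

**Part (b).** Let $\mathbf 1_t$ be the kernel that equals one when both strings have length $t$, and zero otherwise. The linear coefficient of $\kappa$ is $\frac12$, and the empty string forms its own block of $Q$. Hence $\Sigma\succeq\frac12Q\succeq\frac12\mathbf 1_0$. Iterating (1) with the Schur product theorem gives, on all of $Z$,
$$K\succeq\tfrac14\,\mathbf 1_t\prod_{j=1}^t\kappa'(\rho_j).$$
Every monomial in $\xi$ is a positive semidefinite kernel on strings of length $t$, and $\prod_{j\in S}\xi_j\succeq2^{-|S|}\chi_S\chi_S^\top$. Therefore $\|\varphi_{t,S}\|_K^2\le4\cdot2^{|S|}/\beta_S$, where $\beta_S$ is the coefficient of $\prod_{j\in S}\xi_j$ in $\prod_j\kappa'(\rho_j)$.

At $\xi=0$, equation (4) gives $\rho_J\ge1-Js$. At the same point, for $j\le J$,
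$$\frac{\partial\rho_J}{\partial\xi_j}=\frac s{q_J}\prod_{i=j}^{J-1}\kappa'(\rho_i)\ge\frac s8.$$
So $\rho_J$ dominates $1-Js+\frac s8\sum_{j\le J}\xi_j$, coefficient by coefficient.

Consider a part $S_i$ of size $w$ and maximum $J$. Choose an odd integer $l$ with $w/(Js)\le l\le w/(Js)+2$. Then $2w\le l\le T^3+2$. The coefficient of $\prod_{j\in S_i}\xi_j$ in $\kappa'(\rho_J)$ is at least
$$\Omega(l^{-3/2})\,(l/2)^w(1-Js)^l(s/8)^w\ge\Omega(T^{-5})\,e^{-2w-1}\Big(\frac w{16J}\Big)^w.$$
Different parts have different maxima, so they use different factors $\kappa'(\rho_J)$. The constant terms of the remaining factors have product at least $\frac14$. Multiplying these bounds gives a lower bound on $\beta_S$ that proves (b).

**Part (c).** We first show that $0\le\rho(z,z')\le1-s/16$ whenever $z\ne z'$. Remove the longest common suffix of the two strings. If one remainder is empty, then $\rho=0$ on the remainders. Otherwise they end in different symbols, and (1) gives $\rho\le1-s/2$.

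Appending a common symbol replaces $1-\rho$ by at least $(1-\kappa(\rho))/(1+s)$, because $\sqrt{(q+s)(q'+s)}\ge\sqrt{qq'}+s$. By (2) and the monotonicity of $\kappa$, restoring the suffix leaves
$$1-\rho\ge\tfrac s2\,\theta^T(1+s)^{-T}\ge s/16.$$

Take the even integer $l=16T^3(T+2)$. The $l$th entrywise power of $\rho$ has unit diagonal, and its other entries are at most $e^{-T-2}$. Since $|Z|<2^{T+1}$, this matrix dominates $I/2$. Keeping only this term of the series for $\kappa$ gives $\Sigma\succeq\Omega(l^{-5/2})I=\Omega(T^{-10})I$. ∎

## C Reduction to Polynomial Threshold Functions

We prove Lemma 4. Let $\delta=2Te^{-L}=2Tn^{-40}$, and call $(t,S)$ *heavy* if $\lambda_{t,S}>\delta$.

**Heavy sets are small.** By Lemma 2(a), a heavy set has size at most $2L$. Suppose it has $w\ge1$ elements larger than $J\ge(32L)^{3/2}$. Then $16w/J\le J^{-1/3}$ and $e^{-J/8}\le e^{-L}/2$. Lemma 2(a) forces $J^{-w/3}\ge e^{-L}/2$, so $w\le6L/\log J$.

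Let $\Pi$ project onto the heavy characters, separately at each length. Let $U$ be the set of strings of length at most $k$, so $|U|<2^{k+1}\le T$. For every $g$ and every $u\in U$, the polynomial $x\mapsto\Pi g(xu)$ obeys the required degree bounds.

At each length $t$ we have $\sum_S\widehat g(S)^2/\lambda_{t,S}\le\|g\|_{\Sigma+K}^2$. Fixing the suffix $u$ increases a mean square by a factor of at most $2^k$. Hence
$$\mathbb E_x\,(g-\Pi g)(xu)^2\le T\delta\min\{\|g\|_\Sigma^2,\|g\|_K^2\}.\tag{5}$$

**Replacing the learned part.** Fix the training inputs and an iterate $i$. Let $X=\{x_au:a\le n,\ u\in U\}$. By Lemma 1, $g_i$ is a function of $G|_X$, and $\|g_i\|_K\le\sqrt{nT}$.

A test input $x$ is *fresh*, meaning different from all training inputs, except with probability $n2^{-d}=o(1)$. For fresh $x$, Lemma 2(c) shows that $G(xu)$ has variance at least $\sigma^2$ given $G|_X$. In particular, the scores $F_i(xu)$ have no atom at zero. The finite-width error on fresh inputs therefore converges to that of the limit process.

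Replacing $g_i$ by $\Pi g_i$ changes the sign of the score at $xu$ with conditional probability at most $|(g_i-\Pi g_i)(xu)|/\sigma$. By (5), the probability that any of the $|U|$ signs changes is at most $T^2\sqrt{n\delta}/\sigma=o(1)$.

**Replacing the initial function.** Let $(\zeta_u)_{u\in U}$ be a centered Gaussian vector, independent of everything else, with the following covariance. Entries indexed by strings of different lengths are independent. For $|u|=|u'|$,
$$\operatorname{Cov}(\zeta_u,\zeta_{u'})=\operatorname{Cov}\big((G-\Pi G)(xu),\,(G-\Pi G)(xu')\big).$$
The right-hand side does not depend on $x$, because $\Sigma$ is diagonal in the characters at each length.

We compare the centered Gaussian vectors
$$\big(G|_X,\ (G(xu))_{u\in U}\big)\qquad\text{and}\qquad\big(G|_X,\ (\Pi G(xu)+\zeta_u)_{u\in U}\big).\tag{6}$$
Let $\Gamma(x)$ be the difference of their covariance matrices. We claim that every entry of $\Gamma(x)$ has mean square at most $2T^2\delta$ over uniform $x$.

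The entries indexed by two elements of $X$ vanish. So do those indexed by $u,u'$ of equal length, since the Fourier coefficients of $G$ at one length are independent. The entry indexed by $u$ and $z\in X$ is $(g-\Pi g)(xu)$ for $g=\Sigma(\cdot,z)$. Here $\|g\|_\Sigma^2\le2$, so (5) applies.

It remains to treat strings $xu$ and $xu'$ of lengths $t$ and $t+a$, with $a\ge1$. At these lengths, (1) shows that $\Sigma(z,z')$ depends only on the products $z_jz'_{j+a}$. Thus
$$\Sigma(z,z')=\sum_{S\subseteq[t]}\nu_S\,\chi_S(z)\chi_{S+a}(z').$$
Each $\nu_S$ is the covariance of two Fourier coefficients of $G$, so $\nu_S^2\le\lambda_{t,S}\lambda_{t+a,S+a}$.

The entry of $\Gamma(x)$ consists of the terms for which $(t,S)$ or $(t+a,S+a)$ is not heavy. Over those terms, $\sum\nu_S^2\le4T\delta$. At $(xu,xu')$, the term indexed by $S$ equals $\pm\nu_S\chi_{S'}(x)$, where $S'=(S\,\triangle\,(S+a))\cap[d]$. Reading from left to right recovers $S\cap[d]$ from $S'$, so at most $2^k$ terms share a character. By Parseval and Cauchy–Schwarz, the mean square is at most $2^k\cdot4T\delta\le2T^2\delta$. This proves the claim.

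The vectors in (6) have dimension at most $2nT$, so $\mathbb E_x\|\Gamma(x)\|_F\le3nT^2\sqrt\delta$. The total variation distance between $N(0,P)$ and $N(0,P')$ is at most $\frac32\|P^{-1/2}(P'-P)P^{-1/2}\|_F$ (Devroye et al., 2018). For fresh $x$, the first covariance matrix in (6) dominates $\sigma^2I$. The average total variation distance is therefore $O(nT^2\sqrt\delta/\sigma^2)=o(1)$.

**Conclusion.** After the first replacement, the final answer is a function of the first vector in (6). Substituting the second vector changes the error by $o(1)$. The scores then become
$$p_u(x)=\Pi(G+g_i)(xu)+\zeta_u.$$
These random polynomials are independent of the test input. Some choice of the training inputs, $i$, $G$ and $\zeta$ therefore has error at most $\epsilon+o(1)$. For that choice, let $H(x)$ be the last symbol generated using the scores $p_u(x)$. ∎

## D End-to-End Negative Result Proof

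We prove Lemma 8. Put $\eta=1/\sqrt n$ and $\tau(a)=\tanh(a/2)$. For $y=\pm1$ we have $y\ell'(ya)=(\tau(a)-y)/2$, so Lemma 1 reads
$$F_i=F_{i-1}-\tfrac\eta2\big(\tau(F_{i-1}(x_i))-\chi_V(x_i)\big)K(\cdot,x_i).$$
Define $F_i^\circ$ by the same recursion without the term $\chi_V(x_i)$, starting from $F_0^\circ=G$. Let
$$\Delta_i=F_i-F_i^\circ,\qquad Y_i(x)=\big(\tau(F_i(x))-\tau(F_i^\circ(x))\big)\Delta_i(x)\ge0.$$

Each step changes $\Delta_i$ by at most $\frac32\eta\sqrt T$ in norm, so $\|\Delta_i\|_K\le\frac32\sqrt{nT}$. Expanding the square gives
$$\|\Delta_i\|_K^2\le\|\Delta_{i-1}\|_K^2-\eta Y_{i-1}(x_i)+\eta\chi_V(x_i)\Delta_{i-1}(x_i)+\tfrac94\eta^2T.$$
The input $x_i$ is independent of the past, and $\mathbb E_x[\chi_V(x)\Delta_{i-1}(x)]\le\sqrt{\lambda_{d,V}}\,\|\Delta_{i-1}\|_K$. Take expectations and sum over $i$. For a random iterate and a random test input we obtain
$$\mathbb E\,Y_i(x)\le\tfrac32\sqrt{nT\lambda_{d,V}}+\tfrac94T/\sqrt n\le4T^{-14}.$$

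Let $\vartheta=\sigma/T$. The function $F_i^\circ$ is odd in $G$, so $\chi_V(x)F_i^\circ(x)$ has a symmetric law. For fresh $x$, condition on the values of $G$ at the training inputs. Then $F_i^\circ(x)$ is Gaussian with variance at least $\sigma^2$, by Lemma 2(c). Hence $\Pr[|F_i^\circ(x)|\le\vartheta]=o(1)$, and
$$\Pr[\chi_V(x)F_i^\circ(x)<-\vartheta]=\tfrac12-o(1).$$

If this event occurs and $\chi_V(x)F_i(x)\ge0$, then $Y_i(x)\ge\vartheta\,\tau(\vartheta)\ge\vartheta^2/3$. By Markov's inequality, that has probability at most $12T^{-14}/\vartheta^2=O(T^{-2})$.

Thus $\Pr[\chi_V(x)F_i(x)<0]\ge\frac12-o(1)$. This event is open, so the bound carries over to the networks as $m\to\infty$. ∎
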